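# Nonlinear Dynamics Imply an Omitted Factor: Disentangling Rejections of the Quantile Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile autoregression may fail because its dynamics are wrong or because it omits latent factors. We show that in a factor model these causes are tied together. Let a series be the sum of independent common and idiosyncratic components with arbitrary stationary dynamics. Under regularity conditions that require no smoothness and allow infinite memory, the factors are irrelevant for all its conditional quantiles if and only if both components are linear processes with the same fundamental filter and i.i.d. innovations. Threshold effects, conditional heteroskedasticity and quantile-varying persistence therefore each imply an omitted factor. A sharp inequality bounds the gain from nonlinear modelling by a multiple of the gain from the factors. The characterisation yields a uniformly valid and consistent test of nonparametric Granger non-causality that estimates only a linear autoregression.

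## 1 Introduction

Phella (2020) tests the joint hypothesis that the quantile autoregression (QAR) of Koenker and Xiao (2006) has the right dynamics and omits no latent factor. Her test builds on Bierens (1990), de Jong (1996) and Escanciano and Velasco (2010). After a rejection she looks for the cause by testing a factor-augmented model (FA-QAR). If that model fails as well, the cause stays unknown. The underlying question is whether the factors would still matter if the series' own dynamics were modelled correctly, whatever they are.

This is a conditional independence hypothesis given an infinite past. Even with a single continuous conditioning variable, no test of such a hypothesis has both unrestricted validity and nontrivial power (Shah and Peters, 2020). Nonparametric causality tests therefore fix the number of lags and impose smoothness (Su and White, 2008; Jeong, Härdle and Song, 2012), or rely on first-stage regressions whose errors must be controlled (Shi and Shah, 2026; Tian, Waterbury and Düker, 2026).

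We show that the factor structure removes this obstacle. Our main result, Theorem 1, describes all regular factor models in which the factors are not an omitted variable for a series that loads on them. Every one of them is linear. A rejection of the QAR is thus due to too few lags or to an omitted factor. Nonlinearity cannot be the only cause.

Theorem 2 is a quantitative version of this conclusion. Theorem 3 turns the characterisation into a test whose detection rate is parametric up to logarithms and factor estimation error. Theorem 4 shows that the joint null excludes quantile-varying slopes, the feature for which the QAR was designed.

The closest earlier results concern linear prediction. Tiao and Guttman (1980) and Kohn (1982) determine when an aggregate is linearly predicted as well from its own past as from its components. Anderson, Deistler and Dufour (2019) study the effect of additive noise on linear causality. Those papers work with linear predictors from the outset, whereas here linearity is the conclusion. Granger and Lee (1999) study how aggregation affects nonlinearity.

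Our proofs use several known ideas. The link between sums of independent Markov processes and affine dynamics is classical (Kawazu and Watanabe, 1971; Duffie, Filipović and Schachermayer, 2003). Our Lemma 1 is an infinite-past form of the Pexider equation behind it. The entropy step follows the approach of Kanter (1979) and uses an inequality of Zamir and Feder (1993). Theorem 2 adapts a projection argument of Johnson and Barron (2004, Proposition 2.1).

Section 2 contains the framework, the characterisation and the test. Section 3 examines the assumptions, Section 4 returns to the QAR, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Framework

### 2.1 Hypotheses

Let $y_t$ be one series of a panel driven by the latent factors $F_t\in\mathbb R^k$:
$$y_t=\chi_t+e_t. \tag{1}$$
The leading case is $\chi_t=\lambda'F_t$. Outside Section 4, $\chi_t$ may be any fixed measurable function of $(F_t,F_{t-1},\dots)$.

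Let $\mathcal Y_t$, $\mathcal G_t$ and $\mathcal E_t$ be the $\sigma$-fields generated by $y$, $F$ and $e$ up to time $t$. Put $\mathcal F_t=\mathcal Y_t\vee\mathcal G_t=\mathcal E_t\vee\mathcal G_t$. Measurability is understood up to null sets, and $Q_\tau$ denotes the lower $\tau$-quantile.

The joint null of Phella (2020), stated for the full history, is
$$H_{0,1}:\quad Q_\tau(y_t\mid\mathcal F_{t-1})=\theta_0(\tau)+\sum_{j=1}^p\theta_j(\tau)y_{t-j}\quad\text{a.s., for all }\tau\in\mathcal T .$$
The part of it that concerns the factors is
$$H_{0,F}:\quad Q_\tau(y_t\mid\mathcal F_{t-1})=Q_\tau(y_t\mid\mathcal Y_{t-1})\quad\text{a.s., for all }\tau\in\mathcal T .$$
This hypothesis specifies neither a functional form nor a lag length. Unless stated otherwise $\mathcal T=(0,1)$, in which case $H_{0,F}$ is Granger non-causality in distribution.

Let $y_t^{\rm lin}$ be the projection of $y_t$ on the closed linear span of $1,y_{t-1},y_{t-2},\dots$. Let $u_t=y_t-y_t^{\rm lin}$ be the Wold innovation. The innovations of the two components are
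$$\varepsilon_t=\chi_t-E[\chi_t\mid\mathcal G_{t-1}],\qquad \eta_t=e_t-E[e_t\mid\mathcal E_{t-1}].$$

### 2.2 Assumptions

**Assumption A: Factor structure.** The processes $\{F_t\}$ and $\{e_t\}$ are strictly stationary and mutually independent, and $E\chi_t^2+Ee_t^2<\infty$.

**Assumption B: Regularity.**

1. The $\sigma$-fields $\bigcap_t\mathcal G_t$ and $\bigcap_t\mathcal E_t$ are trivial.
2. Given its own past, each of $\chi_t$ and $e_t$ a.s. has a positive density on $\mathbb R$. The conditional differential entropy $h(e_t\mid\mathcal E_{t-1})$ exceeds $-\infty$.
3. Either $E\exp(\delta|y_t|)<\infty$ for some $\delta>0$, or the characteristic function of $y_t$ given $\mathcal F_{t-1}$ a.s. has no real zero.

Assumption A is common in dynamic factor models, though stronger than the weak dependence allowed by Phella (2020). It does not restrict dependence among the idiosyncratic components of different series.

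B1 follows from strong mixing at any rate. B2 requires that $y_t$ load on the factors; if it does not, $H_{0,F}$ holds trivially. The entropy condition holds when the conditional densities are uniformly bounded. B3 covers light-tailed models, and also conditionally Gaussian or Student components with arbitrary conditional means and variances. Nothing requires the conditional distributions to depend continuously on the past.

### 2.3 Characterisation of the null

**Theorem 1.** *Let Assumptions A and B hold. The following are equivalent.*

*(i) $H_{0,F}$ holds.*

*(ii) The Wold innovation $u_t$ is independent of $\mathcal F_{t-1}$.*

*(iii) $\varepsilon_t$ is independent of $\mathcal G_{t-1}$, $\eta_t$ is independent of $\mathcal E_{t-1}$, and*
$$\chi_t=E\chi_t+\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad e_t=Ee_t+\sum_{j\ge0}\psi_j\eta_{t-j}, \tag{2}$$
*where the $\psi_j$ are the Wold coefficients of $y$.*

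By (ii), when no factor is omitted,
$$Q_\tau(y_t\mid\mathcal F_{t-1})=y_t^{\rm lin}+Q_\tau(u_t).$$
This is a QAR of possibly infinite order whose slopes do not depend on $\tau$. Any other univariate dynamics show that a factor is omitted, even if the factors are never estimated. By (iii), a single factor with nonlinear dynamics is omitted from every regular series that loads linearly on it.

The characterisation extends to a restricted range of quantiles, such as $[0.1,0.9]$.

**Corollary 1.** *Suppose in addition that the distribution function of $y_t$ given $\mathcal F_{t-1}$ is a.s. real analytic, as it is when either component is conditionally Gaussian and nondegenerate. Then Theorem 1 holds for every $\mathcal T$ that contains a nondegenerate interval.*

We next show that when the factors are nearly irrelevant, the series is nearly linear. The following condition replaces Assumption B.

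**Assumption C: Information and concentration.** There are constants $J_\chi$ and $R_\chi$ such that, for every $n$, the vector $x=(\chi_1,\dots,\chi_n)'$ has two properties.

1. It has a score $s$, meaning that $E[\phi(x)s(x)]=E\nabla\phi(x)$ for all smooth bounded $\phi$ with bounded gradient. The eigenvalues of $E[ss']$ are at most $J_\chi$.
2. $\operatorname{Var}\phi(x)\le R_\chi E|\nabla\phi(x)|^2$ for all smooth Lipschitz $\phi$ with $E\nabla\phi(x)=0$.

The same holds for $e$, with constants $J_e$ and $R_e$.

For example, let $\chi_t=m(\chi_{t-1},\dots,\chi_{t-q})+\sigma\zeta_t$, with i.i.d. standard normal $\zeta_t$, $m\in C^1$ and $L=\sum_j\sup|\partial_jm|<1$. The Gaussian Poincaré inequality gives $R_\chi=\sigma^2/(1-L)^2$. The martingale form of the score gives $J_\chi=(1+L)^2/\sigma^2$.

**Theorem 2.** *Let Assumptions A and C hold, and put $K=R_\chi J_e+R_eJ_\chi$. Let $\Pi$ be the sum of an element of $L^2(\mathcal G_{t-1})$ and an element of $L^2(\mathcal E_{t-1})$. Let $\Pi^{\rm own}=E[\Pi\mid\mathcal Y_{t-1}]$, and let $\Pi^{\rm lin}$ be the projection of $\Pi$ on the closed span of $1,y_{t-1},y_{t-2},\dots$. Then*
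$$E(\Pi^{\rm own}-\Pi^{\rm lin})^2\le K\,E(\Pi-\Pi^{\rm own})^2. \tag{3}$$
*Equality is attained, with both sides positive, by Gaussian components and a quadratic $\Pi$.*

Take $\Pi=E[y_t\mid\mathcal F_{t-1}]$. Write $\sigma^2_{\rm lin}$, $\sigma^2_{\rm own}$ and $\sigma^2_{\rm joint}$ for the mean squared errors of the best linear univariate, best univariate and best joint forecasts. Then (3) reads
$$\sigma^2_{\rm lin}-\sigma^2_{\rm own}\le K\,(\sigma^2_{\rm own}-\sigma^2_{\rm joint}).$$

The theorem also applies at a single quantile. Suppose one component is an arbitrary function of its past plus a shock independent of $\mathcal F_{t-1}$. Then $\Pi=Q_\tau(y_t\mid\mathcal F_{t-1})$ has the required additive form, and (3) with Pythagoras' theorem gives
$$E(\Pi-\Pi^{\rm lin})^2\le(1+K)\,E\{Q_\tau(y_t\mid\mathcal F_{t-1})-Q_\tau(y_t\mid\mathcal Y_{t-1})\}^2 .$$
So irrelevance of the factors at one level $\tau$ forces that quantile to be linear.

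### 2.4 Test statistic and critical values

By Theorem 1, we can test $H_{0,F}$ by testing whether $u_t$ is independent of the past of $I_t=(y_t,F_t')'$. For $l\ge1$ let
$$g_l(u)=\cos(a_lu+b_l),\qquad w_{lt}=\cos\Big(\tilde b_l+\sum_{j=1}^l\xi_{lj}'I_{t-j}\Big).$$
Choose the parameters so that $|a_l|+\sum_j|\xi_{lj}|\le l$ and every combination of rational parameters with finitely many lags occurs. Define the integrated moment distance
$$D^2=\sum_{l\ge1}2^{-l}\operatorname{Cov}\{g_l(u_t),w_{lt}\}^2 .$$

In this subsection $p=\lceil(\log T)^2\rceil$ and $n=T-p$. Let $\hat u_t$ be the residual from the least squares regression of $y_t$ on a constant and $p$ lags. Put $\hat g_{lt}=g_l(\hat u_t)$, and let $\hat w_{lt}$ be $w_{lt}$ computed from estimated factors $\hat F_t$. With $\operatorname{cov}$ denoting the sample covariance over $t=p+1,\dots,T$, the statistic is
$$\hat D^2=\sum_{l\le p}2^{-l}\operatorname{cov}(\hat g_l,\hat w_l)^2 .$$

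To obtain critical values, regress $\hat w_{lt}$ on the same regressors, with fitted value $\hat w^{\parallel}_{lt}$ and residual $\hat w^\perp_{lt}$. Let $\hat c_l$ be the sample mean of $g_l'(\hat u_t)$, and set
$$\hat\Sigma_{lm}=\operatorname{cov}(\hat g_l,\hat g_m)\operatorname{cov}(\hat w_l^\perp,\hat w_m^\perp)+\operatorname{cov}(\hat g_l-\hat c_l\hat u,\ \hat g_m-\hat c_m\hat u)\operatorname{cov}(\hat w_l^\parallel,\hat w_m^\parallel).$$
This matrix is positive semidefinite by Schur's product theorem. Let $\hat q$ be the $1-\alpha$ quantile of $(\sum_{l\le p}2^{-l}G_l^2)^{1/2}$, where $G\sim N(0,\hat\Sigma)$. The test rejects when
$$\hat D>\hat q/\sqrt n+\delta_T. \tag{4}$$
The allowance $\delta_T$ absorbs factor estimation error. It also plays the role of the uniformity constant of Andrews and Shi (2013).

**Assumption D: Sampling.** There are $M<\infty$ and $r<1$ such that every law in the class $\mathcal P$ has the following properties.

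1. $\{I_t\}$ is strictly stationary, and its strong mixing coefficient at lag $j$ is at most $Mr^j$.
2. $E|y_t|^5\le M$, and the spectral density of $y$ is at least $1/M$.
3. Uniformly over $\mathcal P$, $(T^{-1}\sum_t|\hat F_t-F_t|^2)^{1/2}=o_p(\delta_T)$, where $\delta_T\to0$ and $\liminf\sqrt T\delta_T>0$.

Under the usual strong-factor conditions, principal components from $N$ series, normalised by fixing $k$ rows of the loading matrix, meet the rate in D3 when $\delta_T^2\min(N,T)\to\infty$ (Bai, 2003; Bai and Ng, 2013). If the factor error is $o_p(T^{-1/2})$, then $\delta_T$ can be an arbitrarily small multiple of $T^{-1/2}$.

**Theorem 3.** *Let Assumption D hold. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ that satisfy Assumptions A and B and $H_{0,F}$.*

*(a) $\limsup_T\sup_{P\in\mathcal P_0}P(\text{reject})\le\alpha$.*

*(b) $D>0$ whenever $H_{0,F}$ fails. The rejection probability tends to one uniformly over the laws in $\mathcal P$ with $D\ge2\delta_T+(\log T)^3/\sqrt T$.*

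## 3 Scope of the Assumptions

Three examples show that the main conditions of Theorem 1 cannot be dropped. In each of them $H_{0,F}$ holds and (ii) fails.

**Example 1: Orthogonality cannot replace independence.** Let $\zeta_t,\tilde\zeta_t$ be i.i.d. standard normal. Let $s$ be continuous, nonconstant, and bounded away from zero and infinity. Put $F_t=\chi_t=s(y_{t-1})\zeta_t$ and $e_t=s(y_{t-1})\tilde\zeta_t$. The components are uncorrelated at all leads and lags. Given $\mathcal F_{t-1}$, $y_t$ is $N(0,2s(y_{t-1})^2)$.

**Example 2: A half-line admits other solutions.** Let $F=\chi$ and $e$ be independent autoregressive gamma processes (Gourieroux and Jasiak, 2006). Given the previous value $x$, each has Laplace transform $(1+v)^{-d}\exp\{-\beta xv/(1+v)\}$, where $d>0$ and $0<\beta<1$. The product of the two transforms depends on the past only through $y_{t-1}$, and $y$ is conditionally heteroskedastic.

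**Example 3: B3 is needed.** Let $f$ be a positive density with finite variance whose characteristic function vanishes outside $[-1,1]$. An average of two suitable translates of the density proportional to $\{\sin(v/4)/v\}^4$ will do. Let $F=\chi$ and $e$ be independent Markov chains that move from $x$ to $v$ with density
$$f(v)\{1+\tfrac12\cos(3v-x)\}.$$
Assumptions A, B1 and B2 hold. The characteristic function of this density consists of three pieces with disjoint supports. Multiplying piece by piece shows that the density of $y_t$ given $\mathcal F_{t-1}$ is
$$(f*f)(v)\{1+\tfrac18\cos(3v-y_{t-1})\}.$$

The additive form (1) is less restrictive than it appears. Quantile factor models (Ando and Bai, 2020; Chen, Dolado and Gonzalo, 2021) let a factor enter nonseparably. For scalar Markov components, the null itself forces additivity.

**Proposition 1.** *Let $y_t=H(F_t,e_t)$, where $H$ is smooth with nowhere vanishing first partial derivatives. Let $F$ and $e$ be independent stationary Markov chains on open intervals, with positive transition densities and positive continuous marginal densities. Suppose that:*

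*(a) their transition operators on the mean-zero $L^2$ spaces are compact, and at least one has a nonzero eigenvalue;*

*(b) no nonzero square-integrable function of $F_t$ alone, or of $e_t$ alone, has conditional mean zero given $y_t$.*

*If $H_{0,F}$ holds, then $f(y_t)=a(F_t)+b(e_t)$ a.s. for some smooth strictly monotone $f$ and square-integrable $a,b$.*

Monotone transformations preserve $H_{0,F}$. Theorem 1 therefore applies to $f(y_t)$ whenever its components satisfy Assumption B.

## 4 Application to the Quantile Autoregression

Quantile lines with different slopes eventually cross, so a QAR with varying slopes has restricted support. The next result therefore does not use Assumption B.

**Theorem 4.** *Let Assumption A hold with $\chi_t=\lambda'F_t$. Suppose that, for all $\tau\in(0,1)$,*
$$Q_\tau(y_t\mid\mathcal F_{t-1})=\theta_0(\tau)+\sum_{j=1}^p\theta_j(\tau)y_{t-j}+\sum_{j=1}^p\gamma_j(\tau)'F_{t-j}\quad\text{a.s.}$$

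*(a) Suppose all $\gamma_j$ vanish, so that $H_{0,1}$ holds. If $(\chi_1,\dots,\chi_p)$ and $(e_1,\dots,e_p)$ have nonsingular covariance matrices, then $\theta_1,\dots,\theta_p$ do not depend on $\tau$.*

*(b) Suppose $(F_1,\dots,F_p)$ and $(e_1,\dots,e_p)$ have Lebesgue densities. Suppose also that the coefficient functions are locally absolutely continuous and have an exponential moment when $\tau$ is uniform. Then either $\theta_1,\dots,\theta_p$ are all constant, or the total factor effects $\gamma_j+\lambda\theta_j$, $1\le j\le p$, are all constant.*

For UK inflation, Phella (2020) does not reject $H_{0,1}$, and she estimates an autoregressive slope that rises with $\tau$. Suppose inflation loads on the factor, Assumption A holds, and the QAR is read as a model for the whole distribution. By part (a), these two findings cannot both describe the population. If the slope really varies, a factor is omitted.

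For GDP growth she finds a fairly stable own-lag slope and a varying factor slope. This is the first of the two patterns that part (b) permits. These remarks interpret her reported estimates; we have not reanalysed the data.

## 5 Conclusion

In a regular factor model with independent components, the factors can be omitted only when both components follow the same linear dynamics. Nonlinearity in a series that loads on the factors is therefore evidence that they matter. The source of a rejection of the QAR can then be examined with a long linear autoregression, with no nonparametric estimate of the dynamics.

The main result covers all quantile levels jointly. For a restricted range or a single level it needs the additional conditions of Section 2.3. The guarantees for the test are asymptotic, and its finite-sample behaviour remains to be studied.

## 6 Appendix: Theorems and Proofs

By stationarity we work at $t=0$. The norm $\|\cdot\|$ of a random variable is its $L^2$ norm.

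**Lemma 1.** *Let Assumptions A, B1 and B2 hold. Let $f$ and $g$ be real random variables, measurable with respect to $\mathcal G_{-1}$ and $\mathcal E_{-1}$ respectively, such that $f+g$ is $\mathcal Y_{-1}$-measurable.*

*(a) There are constants $a_1,a_2,\dots$ such that, for every $n$, $f-\sum_{j\le n}a_j\chi_{-j}$ is $\mathcal G_{-n-1}$-measurable and $g-\sum_{j\le n}a_je_{-j}$ is $\mathcal E_{-n-1}$-measurable.*

*(b) If $f$ is bounded below by a constant, then $f$ and $g$ are a.s. constant.*

**Proof.** Let $x=(\chi_{-1},\chi_{-2},\dots)$ and $z=(e_{-1},e_{-2},\dots)$, with laws $\mu$ and $\nu$. For some measurable $k$ we have $f+g(z)=k(x+z)$ a.s. By independence and Fubini's theorem we may fix a typical $z$, which shows that $f$ is a function of $x$. Thus
$$f(x)+g(z)=k(x+z)\qquad\mu\otimes\nu\text{-a.e.} \tag{5}$$

By B2, $\mu$ is equivalent to the product of Lebesgue measure on the first $n$ coordinates and the law of the remaining coordinates. The same is true of $\nu$. Translation of the first $n$ coordinates by $d\in\mathbb R^n$ therefore preserves null sets. So (5) also holds a.e. at $(x+d,z-d)$, and subtraction gives
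$$f(x+d)-f(x)=g(z)-g(z-d).$$

The two sides are independent, so both equal a constant $A(d)$. The function $A$ is additive. It is measurable, because
$$\arctan A(d)=\int\arctan\{f(x+d)-f(x)\}\,\mu(dx).$$
Hence $A(d)=\sum_{j\le n}a_jd_j$, with coefficients that do not depend on $n$.

The function $f(x)-\sum_{j\le n}a_jx_j$ is a.e. invariant under each translation of the first $n$ coordinates. By Fubini's theorem it is a.e. a function of the remaining coordinates. The same argument applies to $g$, which proves (a).

If $f\ge-C$, then a.e. $f(x)+mA(d)\ge-C$ for every integer $m$. Hence $A=0$. By (a), $f$ and $g$ are measurable with respect to the trivial $\sigma$-fields in B1. ∎

**Proof of Theorem 1.** Suppose (iii) holds. The jointly stationary sequences $u$ and $\varepsilon+\eta$ have the same image under the Wold filter, whose transfer function is nonzero a.e. Hence $u=\varepsilon+\eta$, and (ii) follows from Assumption A. Statement (ii) implies (i) because $y_0^{\rm lin}$ is $\mathcal Y_{-1}$-measurable.

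Now assume (i). Given $\mathcal F_{-1}$, the variables $\chi_0$ and $e_0$ are independent. Their conditional laws are those given $\mathcal G_{-1}$ and $\mathcal E_{-1}$. By (i), the convolution of these laws is $\mathcal Y_{-1}$-measurable.

*Step 1: the conditional variances are constant.* The two conditional variances are nonnegative, and their sum is $\mathcal Y_{-1}$-measurable. By Lemma 1(b) they equal constants $\sigma_\varepsilon^2$ and $\sigma_\eta^2$.

*Step 2: the innovations are independent of the past.* Put
$$\varphi_1(v)=E[e^{iv\varepsilon_0}\mid\mathcal G_{-1}],\qquad\varphi_2(v)=E[e^{iv\eta_0}\mid\mathcal E_{-1}].$$
These functions are $C^1$ in $v$, with $|\varphi_1'|\le\sigma_\varepsilon$ and $|\varphi_2'|\le\sigma_\eta$. Their product and its derivative are $\mathcal Y_{-1}$-measurable.

Under B3 they either have no real zeros or are analytic in a strip. In the latter case we use that independent summands inherit an exponential moment from their sum. In both cases the zeros are isolated. By Fubini's theorem, for a.e. $v$ we have $\varphi_1(v)\varphi_2(v)\ne0$ a.s. Fix such a $v$.

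Apply Lemma 1(b) to the nonnegative variables $-\log|\varphi_1(v)|$ and $-\log|\varphi_2(v)|$. It shows that both moduli are positive constants. Hence $\varphi_1'(v)/\varphi_1(v)$ and $\varphi_2'(v)/\varphi_2(v)$ are bounded random variables. Their sum is the logarithmic derivative of $\varphi_1\varphi_2$, which is $\mathcal Y_{-1}$-measurable. Lemma 1(b), applied to real and imaginary parts, shows that both are constant.

Let $\tilde\varphi_1$ be an independent copy of the random function $\varphi_1$. By Fubini's theorem and continuity, a.s. $\varphi_1'\tilde\varphi_1=\varphi_1\tilde\varphi_1'$ on all of $\mathbb R$. So $\varphi_1=\tilde\varphi_1$ on the largest interval around zero on which $\tilde\varphi_1\ne0$. Either this interval is $\mathbb R$, or the equality extends by analyticity.

Thus $\varphi_1$ is nonrandom, and $\varepsilon_0$ is independent of $\mathcal G_{-1}$. Likewise $\eta_0$ is independent of $\mathcal E_{-1}$.

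*Step 3: the filters coincide.* Apply Lemma 1(a) to the two conditional means. It shows that $\chi_t-\varepsilon_t-\sum_{j\le n}a_j\chi_{t-j}$ is $\mathcal G_{t-n-1}$-measurable.

Define $\psi_0=1$ and $\psi_n=\sum_{j=1}^na_j\psi_{n-j}$. By induction on $n$, the remainder $\chi_t-\sum_{j\le n}\psi_j\varepsilon_{t-j}$ is $\mathcal G_{t-n-1}$-measurable. For the induction step, substitute the statement of order $n-j$ for each $\chi_{t-j}$.

The remainder therefore equals $E[\chi_t\mid\mathcal G_{t-n-1}]$. This tends to $E\chi_t$ in $L^2$ by B1 and reverse martingale convergence. The same $a_j$ serve for $e$, so (2) holds with these $\psi_j$.

*Step 4: the filter is the Wold filter.* Put $v_t=\varepsilon_t+\eta_t$ and $\sigma^2=Ev_t^2$. The $v_t$ are i.i.d., $v_t$ is independent of $\mathcal F_{t-1}$, and $y_t=Ey_t+\sum_j\psi_jv_{t-j}$. By (i), $v_t=y_t-E[y_t\mid\mathcal Y_{t-1}]$. It remains to show that $v_t=u_t$.

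By B2, $h(y_0)\ge h(v_0)\ge h(\eta_0)>-\infty$. These entropies are also bounded above, because the variances are finite. Mutual information is continuous along increasing $\sigma$-fields, so
$$h(y_0\mid y_{-1},\dots,y_{-n})\to h(y_0\mid\mathcal Y_{-1})=h(v_0).$$
By the chain rule,
$$n^{-1}h(y_1,\dots,y_n)\to h(v_0). \tag{6}$$

We use the following case of the inequality of Zamir and Feder (1993). If $V$ is a finite vector of i.i.d. entries with finite entropy $h_0$, and $B$ is a matrix with $n$ linearly independent rows, then
$$h(BV)\ge nh_0+\tfrac12\log\det BB'.$$

Write $(y_1,\dots,y_n)'$ as $B_m(v_{-m},\dots,v_n)'$ plus an independent remainder. The matrix $B_m$ has full row rank because $\psi_0=1$. As $m\to\infty$, $\sigma^2B_mB_m'$ tends to the covariance matrix $\Gamma_n$ of $(y_1,\dots,y_n)$. Adding an independent vector cannot lower entropy, so
$$h(y_1,\dots,y_n)\ge nh(v_0)+\tfrac12\log\det(\Gamma_n/\sigma^2).$$

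The ratio $\det\Gamma_{n+1}/\det\Gamma_n$ is the variance of the linear prediction error from $n$ lags. Hence $n^{-1}\log\det\Gamma_n\to\log Eu_0^2$. Comparison with (6) gives $Eu_0^2\le\sigma^2$. The best linear predictor is thus as accurate as the conditional mean, so the two coincide. Therefore $u_t=v_t$, which proves (ii) and (iii). ∎

**Proof of Corollary 1.** Draw two joint pasts independently, conditionally on $\mathcal Y_{-1}$. Take a nondegenerate compact interval in $\mathcal T$. For each rational $\tau$ in it, both conditional distribution functions equal $\tau$ at the point $Q_\tau(y_0\mid\mathcal Y_{-1})$. These points are distinct and bounded, so the two analytic functions coincide. Hence the law of $y_0$ given $\mathcal F_{-1}$ is $\mathcal Y_{-1}$-measurable, which is $H_{0,F}$ on $(0,1)$. ∎

**Proof of Theorem 2.** For $k\in L^2(\mathcal Y_{-1})$ put
$$\rho=k-E[k\mid\mathcal G_{-1}]-E[k\mid\mathcal E_{-1}]+Ek .$$
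By independence, $\rho$ is the component of $k$ orthogonal to the additive space $\mathcal A=L^2(\mathcal G_{-1})+L^2(\mathcal E_{-1})$. We first show that
$$\|k-k^{\rm lin}\|^2\le(1+K)\|\rho\|^2. \tag{7}$$

Both sides are continuous in $k$. We may therefore take $k=k(x+z)$ smooth and compactly supported, where $x$ and $z$ hold $n$ lags of $\chi$ and $e$. Let
$$k_1(x)=E_zk(x+z),\qquad k_2(z)=E_xk(x+z),\qquad b=E\nabla k(x+z).$$
With $s$ the score of $z$,
$$E_z[\rho(x,z)s(z)]=E_z\nabla_z\rho(x,z)=\nabla k_1(x)-b .$$

Take inner products with unit vectors and apply the Cauchy–Schwarz inequality. This gives $|\nabla k_1(x)-b|^2\le J_eE_z\rho^2$. Since $E\nabla k_1=b$, Assumption C2 yields
$$\operatorname{Var}(k_1-b'x)\le R_\chi J_e\|\rho\|^2.$$
Similarly $\operatorname{Var}(k_2-b'z)\le R_eJ_\chi\|\rho\|^2$. The variance of $k-b'(x+z)$ is the sum of these two variances and $\|\rho\|^2$. This proves (7).

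Now take $k=\Pi^{\rm own}$. Since $k^{\rm lin}\in\mathcal A$, we can write $k-k^{\rm lin}=a+\rho$ with $a\in\mathcal A$. By (7), $\|a\|^2\le K\|\rho\|^2$. Since $\Pi\in\mathcal A$, we also have $\Pi-k=d-\rho$ with $d\in\mathcal A$.

The variables $\Pi-k$ and $k-k^{\rm lin}$ are orthogonal, so $E[ad]=\|\rho\|^2$. If $a=0$, then $\rho=0$ and (3) is trivial. Otherwise
$$\|\Pi-k\|^2=\|d\|^2+\|\rho\|^2\ge\frac{\|\rho\|^2}{\|a\|^2}\big(\|\rho\|^2+\|a\|^2\big)\ge\frac{\|k-k^{\rm lin}\|^2}{K}.$$

For the equality case, let $F=\chi$ and $e$ be centred Gaussian white noises with variances $s_1$ and $s_2$. Then $J_\chi=1/s_1$, and a Hermite expansion gives $R_\chi=s_1/2$. The constants for $e$ are analogous, so $K=(s_1^2+s_2^2)/(2s_1s_2)$.

Take $\Pi=\chi_{-1}^2+e_{-1}^2$ and put $\omega=(s_1^2+s_2^2)/(s_1+s_2)^2$. Then $\Pi^{\rm own}$ equals $\omega y_{-1}^2$ plus a constant, and $\Pi^{\rm lin}$ is constant. Also $\operatorname{Var}\Pi^{\rm own}=\omega\operatorname{Var}\Pi$. The ratio of the two expectations in (3) is $\omega/(1-\omega)=K$. ∎

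**Proof of Theorem 3.** We argue along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. Write $\mathbb E_n$ for the sample mean and $\|\cdot\|_n$ for the sample $L^2$ norm. Write $\tilde O_p(a)$ for $O_p(p^Ca)$ with some fixed $C$.

*Step 1: preliminaries.* Let $\xi_t$ be a function of $I_{t-p},\dots,I_t$. Davydov's covariance inequality and D1 give
$$\operatorname{Var}(\mathbb E_n\xi)\le Cp\,(E|\xi_t|^{5/2})^{4/5}/n. \tag{8}$$

The same inequality shows that the autocovariances of $y$ decay geometrically. By D2, the logarithm of the spectral density is then bounded and analytic on a fixed annulus around the unit circle. Spectral factorisation gives
$$u_t=y_t-Ey_t-\sum_{j\ge1}\beta_j(y_{t-j}-Ey_t),\qquad|\beta_j|\le Cr_1^j,$$
with $C$ and $r_1<1$ uniform over $\mathcal P$. Truncating this sum at lag $p$ changes $u_t$, in $L^5$, by less than any power of $1/T$. We make this truncation whenever we apply (8), and omit the resulting error.

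Let $V_t=(1,y_{t-1}-Ey_t,\dots,y_{t-p}-Ey_t)'$, $\Gamma=EV_tV_t'$ and $\hat\Gamma=\mathbb E_nVV'$. The eigenvalues of $\Gamma$ are bounded away from zero and infinity. By (8),
$$\hat\Gamma-\Gamma=\tilde O_p(T^{-1/2}),\qquad|\mathbb E_nVu|=O_p(p/\sqrt T).$$
Hence $\hat u_t=u_t-V_t'\Delta$, where
$$\Delta=\hat\Gamma^{-1}\mathbb E_nVu=\Gamma^{-1}\mathbb E_nVu+\tilde O_p(1/T),\qquad\|\hat u-u\|_n=O_p(p/\sqrt T). \tag{9}$$

Also $\|\hat w_l-w_l\|_n\le l\,o_p(\delta_T)$, uniformly in $l$. Replacing $\hat F$ by $F$ therefore changes $\hat D$ by $o_p(\delta_T)$. Finally, $\hat\Sigma_{ll}\le(1+l\|\hat u\|_n)^2$, so $\hat q=O_p(1)$ by Markov's inequality.

*Step 2: power.* If $D=0$, the joint characteristic function of $u_t$ and any finite block of past values of $I$ factorises at all rational arguments. Then $u_t$ is independent of $\mathcal F_{t-1}$, and $H_{0,F}$ holds.

Each $g_l$ is $l$-Lipschitz, and the terms with $l>p$ contribute at most $2^{-p}$ to $D^2$. So (8) and (9) give
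$$|\hat D-D|=O_p(p/\sqrt T)+o_p(\delta_T).$$
Comparison with (4) proves (b).

*Step 3: expansion under the null.* On $\mathcal P_0$, Theorem 1 makes $u_t$ independent of $\mathcal F_{t-1}$. Let $\tilde g_{lt}$ and $\tilde w_{lt}$ be $g_l(u_t)$ and $w_{lt}$ minus their expectations. Put
$$c_l=Eg_l'(u_t),\qquad w_{lt}^\parallel=E[\tilde w_{lt}V_t']\Gamma^{-1}V_t,\qquad w^\perp_{lt}=\tilde w_{lt}-w_{lt}^\parallel .$$
By independence and (8), uniformly in $l\le p$,
$$\mathbb E_n[g_l'(u)(w_l-\mathbb E_nw_l)V]=c_lE[\tilde w_{lt}V_t]+\tilde O_p(T^{-1/2}).$$

Expand $g_l(\hat u_t)$ to first order around $u_t$. The average remainder is at most $l^2\|\hat u-u\|_n^2$. Using (9),
$$\operatorname{cov}(\hat g_l,w_l)=\mathbb E_n\zeta_l+\tilde O_p(1/T),\qquad\zeta_{lt}=\tilde g_{lt}w_{lt}^\perp+(\tilde g_{lt}-c_lu_t)w_{lt}^\parallel .$$

The $\zeta_{lt}$ are martingale differences. Since $Ew_{lt}^\perp w_{mt}^\parallel=0$, their covariance $\Sigma_{lm}$ is the population version of $\hat\Sigma_{lm}$. In particular $\Sigma_{ll}\le Cl^2$. For fixed $l$ and $m$, Step 1 gives $\hat\Sigma_{lm}-\Sigma_{lm}\to0$ in probability. Here we use that least squares projection is a contraction in $\|\cdot\|_n$.

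*Step 4: level.* Pass to a subsequence along which every $\Sigma_{lm}$ converges. By (8), the averaged conditional covariances of the $\zeta_{lt}$ have the same limits. Their fourth moments are $O(p^C)$, so Lyapunov's condition holds. The martingale central limit theorem therefore applies to any fixed number of coordinates.

The bound $\Sigma_{ll}\le Cl^2$ controls the remaining coordinates. Thus $\sqrt n\hat D$, computed with the true factors, converges in law to $S=(\sum_l2^{-l}G_l^2)^{1/2}$, where $G$ is Gaussian with the limiting covariance. By the bound on $\hat\Sigma_{ll}$, the law that defines $\hat q$ converges weakly in probability to that of $S$.

Let $q$ be the $1-\alpha$ quantile of $S$. Choose $\kappa>0$ such that $\sqrt n\delta_T\ge4\kappa$ for large $T$. With probability tending to one, $\hat q\ge q-\kappa$ and factor estimation changes $\hat D$ by less than $\delta_T/2$. The limit superior of the rejection probability is therefore at most $P(S\ge q+\kappa)\le\alpha$. ∎

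**Proof of Proposition 1.** Let $S$ be the transition operator of $(F_t,e_t)$ on complex $L^2$. It is compact. It is block diagonal with respect to four subspaces: the constants, the mean-zero functions of $F$, the mean-zero functions of $e$, and the tensor product of the last two.

Let $r_F$ and $r_e$ be the spectral radii on the two middle blocks. Positive transition densities exclude eigenvalues of modulus one there. So $r=\max(r_F,r_e)$ lies in $(0,1)$, and the spectral radius on the last block is $r_Fr_e<r$.

Let $\mathcal H=L^2(\sigma(y_0))$. Under $H_{0,F}$, for $k\in\mathcal H$ the function $Sk$ of $(F_0,e_0)$ is also a function of $(y_0,y_{-1},\dots)$. The joint law of $(F_0,e_0)$ and the earlier history is equivalent to the product of their laws. Fixing a typical earlier history shows that $Sk\in\mathcal H$.

The resolvent of $S$ therefore preserves $\mathcal H$ near infinity. It does so everywhere, because the resolvent set of a compact operator is connected. Hence the Riesz projection $\Lambda$ at an eigenvalue of modulus $r$ preserves $\mathcal H$.

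The projection $\Lambda$ vanishes on the first and last blocks and is nonzero on a middle block. By (b), the components of elements of $\mathcal H$ in that block are dense in it. So $\Lambda\mathcal H\ne\{0\}$. Taking a real or imaginary part gives a nonconstant real $f$ with
$$f(H(x,z))=a(x)+b(z)\quad\text{a.e.}$$

These functions are locally integrable. Take the mixed derivative in the sense of distributions and use $(x,y)$ as coordinates, where $y=H(x,z)$. This gives $f''(y)+\kappa(x,y)f'(y)=0$, where $\kappa=H_{xz}/(H_xH_z)$ is smooth.

Averaging locally over $x$ shows that $f'$ locally solves a homogeneous first-order linear differential equation with a smooth coefficient. So $f$ is smooth, and the zero set of $f'$ is both open and closed. The range of $H$ is an interval and $f$ is nonconstant, so $f'$ never vanishes. ∎

**Proof of Theorem 4.** Let $U$ be uniform on $(0,1)$ and independent of the past. Substituting $U$ for $\tau$ in the quantile function gives a draw from the conditional law of $y_0$.

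By Assumption A, each conditional cumulant that exists is the sum of a function of the factor history and a function of the idiosyncratic history. Take two independent copies of each history. The alternating sum of the cumulant over the four pairings is then a.s. zero.

(a) Let $V=(1,y_{-1},\dots,y_{-p})'$. Then
$$\theta(\tau)=(EVV')^{-1}E[VQ_\tau(y_0\mid\mathcal F_{-1})].$$
So $\theta$ is left-continuous and $E|\theta(U)|^2\le CEy_0^2$. The conditional variance of $y_0$ is $V'\operatorname{Var}\{\theta(U)\}V$.

Let $\Omega$ be the covariance matrix of $(\theta_1(U),\dots,\theta_p(U))$. Let $x,\tilde x$ and $z,\tilde z$ be the copies of the lag vectors of $\chi$ and $e$. The alternating sum gives
$$(x-\tilde x)'\Omega(z-\tilde z)=0\quad\text{a.s.}$$
Multiply on the left by $x-\tilde x$ and on the right by $(z-\tilde z)'$, and take expectations. This gives $\operatorname{Var}(x)\,\Omega\operatorname{Var}(z)=0$, so $\Omega=0$. The slopes are constant a.e., and hence everywhere by left-continuity.

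(b) Let $\xi$ and $z$ stack the $p$ lags of $F$ and $e$. Let $B$ stack the $\theta_j(U)$ and let $G$ stack the $\gamma_j(U)+\lambda\theta_j(U)$, for $1\le j\le p$. The conditional law of $y_0$ is that of $\theta_0(U)+B'z+G'\xi$.

Its $m$th cumulant is a polynomial in $(z,\xi)$. The lag vectors have densities, so the alternating sum vanishes as a polynomial. Set the second copies to zero and keep the terms of degree $m$. This gives
$$\operatorname{cum}_m(B'z+G'\xi)=\operatorname{cum}_m(B'z)+\operatorname{cum}_m(G'\xi)\quad\text{for all }m,z,\xi .$$
The joint moment generating function of $(B,G)$ therefore factorises near zero, so $B$ and $G$ are independent.

Suppose each has a nonconstant coordinate, say $b(U)$ and $g(U)$. By absolute continuity the set $\{b'\ne0\}$ has positive measure. Also $b'=0$ a.e. on the preimage of any null set. So the law of $b(U)$ has a nonzero absolutely continuous part, and the same holds for $g(U)$.

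By independence, the law of $(b(U),g(U))$ has a nonzero absolutely continuous part on $\mathbb R^2$. But this law is carried by a locally rectifiable curve, which has planar measure zero. This is a contradiction. ∎
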